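\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\D{{\mathcal D}}
\def\M{{\mathfrak M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf The Minimax Exponent for the Index of a Single Index Model under Covariate-dependent Left Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the index of a single index mean regression model whose response is left-truncated by a variable that is independent of it only conditionally on the $d$ covariates. The covariates have a density bounded below on a cube, the link is Lipschitz and nonconstant, and the truncation law need not be continuous in the covariates. We assume that a lower tail of the response of size $u$ is $s$-H\"older in the covariates, and that the truncation variable reaches this tail with probability at least of order $u^\gamma$. An estimator tuned to this class has error of order $n^{-1/\kappa}$, where
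$$\kappa=\max\{2,\ 1+\gamma,\ 2+\gamma(1-2s/d)\},$$
with an extra logarithm in one boundary case. For the basic class with a finite left endpoint, we prove that this exponent cannot be improved, even if the link is known and affine. Thus the rate can depend on the dimension, but is never slower than $n^{-1/(2+\gamma)}$. If the same populations are censored instead of truncated, the exponent tends to zero as $d$ grows.
\end{abstract}

{\bf Keywords}: Single index model, left-truncated data, weak overlap, minimax rate, curse of dimensionality

\section{Introduction}

The main reason to use the single index model
\begin{equation}\label{model}
Y=g(\theta_0^TX)+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \|\theta_0\|=1,
\end{equation}
is that its rates of estimation do not depend on the dimension $d\ge2$ of the covariate $X$. With complete data, the index $\theta_0$ can be estimated at the rate $n^{-1/2}$ although the link $g$ is unknown (H\"ardle et al.\ \cite{HHI}, Ichimura \cite{Ich}, Hristache et al.\ \cite{HJS}).

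Under left truncation there is a further variable $T$, and $(X,Y,T)$ is recorded only if $Y\ge T$. Kong, Zhang and Dai \cite{KZD} proposed a least squares estimator of $\theta_0$ for such data and stated its root-$n$ asymptotic normality. Their method rests on the product-limit theory of Lynden-Bell \cite{LB}, Woodroofe \cite{Woo}, He and Yang \cite{HY} and Stute and Wang \cite{SW}. They make two assumptions on the truncation. The first is that $T$ is independent of $(X,Y)$, and they close by asking about dependent truncation. The second is strict overlap: the support of $T$ must begin strictly below that of $Y$. This excludes normal errors, and also lifetimes and entry times that both start at zero.

Dependence between $T$ and $Y$ that is explained by the covariates has been studied, for functionals of the survival distribution, by Vakulenko-Lagun et al.\ \cite{VL}, Wang et al.\ \cite{WYX} and Morenz et al.\ \cite{MWC}. The doubly robust estimators of \cite{WYX} are root-$n$ consistent under strict overlap, provided that a nuisance model is correct or that two conditional distributions are estimated fast enough. For the model \eqref{model} with censored data, Lopez et al.\ \cite{LPV} obtained the root-$n$ rate by assuming that the censoring depends on $X$ through one index. These works give sufficient conditions for the root-$n$ rate. We know of no published result on the best possible rate for $\theta_0$ when the dependence of $T$ on $X$ is not modelled and overlap is not strict.

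In this paper we find the exponent of that rate. Let $\gamma\ge0$ measure the weakness of the overlap, with $\gamma=0$ for strict overlap. Let $s\ge0$ be the smoothness in $x$ of the lower tail of $Y$ given $X=x$. Under Conditions (C1)--(C5) of Section \ref{main}, we construct an estimator with rate $n^{-1/\kappa}$, up to a logarithm in one case, where
\begin{equation}\label{kappa}
\kappa=\max\Big\{2,\ 1+\gamma,\ 2+\gamma\Big(1-\frac{2s}{d}\Big)\Big\}.
\end{equation}
When the tails are measured from a finite endpoint on the linear scale, we show that no estimator has a better exponent. In that class there are three consequences.

First, once $\gamma>0$, the index structure no longer removes the effect of the dimension: the exponent is $1/2$ if and only if $\gamma\le1$ and $s\ge d/2$. Second, this effect is bounded. The rate $n^{-1/(2+\gamma)}$ is attained in every dimension with no smoothness of either conditional law. Third, truncation is often regarded as a more severe loss than censoring (see \cite{KZD}), but for the index the order is reversed when $d>4s(2+\gamma)$. The reason is that a truncated sample shows which units entered early, while a censored sample hides $T$ whenever $Y$ is seen.

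Several ingredients have earlier sources. We use weighted average derivatives (Stoker \cite{Sto}), synthetic responses (Koul et al.\ \cite{KSV}), matching with a bounded number of neighbours (Abadie and Imbens \cite{AI}, Holzmann and Meister \cite{HM}) and balancing weights (Zubizarreta \cite{Zub}, Hirshberg and Wager \cite{HW}). For $s=0$ our estimator keeps only the earliest entrants, as in identification at infinity (Andrews and Schafgans \cite{AS}, Khan and Tamer \cite{KT}). Lower bounds from correlated perturbations of two nuisance functions are due to Robins and Ritov \cite{RR} and Robins et al.\ \cite{RTLV}. For moment matching see Lepski et al.\ \cite{LNS} and, for rough random designs, Aronow and Lopatto \cite{AL}. The new difficulty is that units entering at different times sample the covariate space at different resolutions. Our lower bound handles this by a cascade of perturbations, with one spatial scale for each range of entry times.

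Section \ref{prelim} describes the data and the estimator. Section \ref{main} contains the theorems, Section \ref{examples} gives examples, and Section \ref{concl} lists what remains open. All proofs are in the Appendix.

\section{Preliminary}\label{prelim}

\subsection{Background for left-truncated data}

The covariate takes values in $\X=[0,1]^d$, and we write $m(x)=g(\theta_0^Tx)$. The data $(U_i,V_i,W_i)$, $1\le i\le n$, are i.i.d.\ with the law of $(X,Y,T)$ given $Y\ge T$. Put $\alpha=\P(Y\ge T)$. We abbreviate conditioning on $X=x$ by writing $x$.

Unit $i$ is \emph{at risk} at level $y$ if $W_i\le y\le V_i$. Suppose that $T$ and $Y$ are independent given $X$. Then, given that a unit is at risk at $y$ and that $U_i=x$, its response has the law of $Y$ given $X=x$ and $Y\ge y$. For levels $y_0\le\dots\le y_J$, define
$$\mu_j(x)=\E(Y|x,Y\ge y_j),\qquad q_j(x)=\P(Y<y_{j+1}|x,Y\ge y_j),$$
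$$b_j(x)=\E\big(YI(Y<y_{j+1})\big|x,Y\ge y_j\big).$$
These functions satisfy the product-limit recursion
\begin{equation}\label{rec}
\mu_j=b_j+(1-q_j)\mu_{j+1},\qquad 0\le j<J.
\end{equation}

For $s>0$, let $\|f\|_s$ be the H\"older norm on $\X$. It is the sum of the supremum norms of the derivatives of order at most $k=\lceil s\rceil-1$ and of the $(s-k)$-H\"older seminorms of those of order $k$. Let $\|f\|_0$ be the supremum norm. Since $\theta_0$ is defined up to sign, our loss is $\dist(\theta,\theta')=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\}$.

\subsection{Estimators}\label{est}

The estimator uses the numbers $\gamma,s,A$ and the function $Q$ in the conditions of Section \ref{main}. With $1/0=\infty$, set
$$\sigma=\min\Big\{\frac sd,\frac12,\frac1{2\gamma}\Big\},\qquad \delta=n^{-1/\kappa},\qquad \tau=\delta^{1-2\sigma}.$$
Then $\kappa=2+\gamma(1-2\sigma)$ and $n\tau^\gamma=\delta^{-2}$.

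\emph{Step 1: risk sets.} Let $J=\lceil\log_2(\tau/\delta)\rceil$, $u_j=2^{j-J}\tau$ and $y_j=Q(u_j)$ for $0\le j\le J$. Thus $\delta/2<u_0\le\delta$. Put $\eta=\min\{|1-\gamma|,1\}/2$ if $\gamma\ne1$, and $\eta=1/2-\sigma$ if $\gamma=1$. Take disjoint folds of the sample of sizes $n_j=\lfloor n\omega_j\rfloor$, where
$$\omega_j\propto 2^{-\eta j}+2^{-\eta(J-j)},\qquad \sum_{j=0}^J\omega_j=1.$$
Let $R_j$ be the set of units of fold $j$ that are at risk at $y_j$.

\emph{Step 2: local interpolation.} This step is carried out for $j<J$, so it is void when $s=0$. Let $M$ be the integer of Lemma \ref{basic}(i). Call a dyadic cube \emph{full} if each of its $M^d$ equal subcubes contains some $U_a$ with $a\in R_j$. Starting from $\X$, split a cube whenever all its $2^d$ children are full. This gives a finite partition $\mathcal B_j$. Let $h_j(x)$ be the side of the cell containing $x$.

In each subcube of that cell, select the unit of $R_j$ with the smallest label. Let $(\ell_a(x))$ be the vector of least Euclidean norm, indexed by the selected units, such that $\sum_a\ell_a(x)p(U_a)=p(x)$ for all polynomials $p$ of degree less than $s$. Define
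$$\hat q_j(x)=\sum_a\ell_a(x)I(V_a<y_{j+1}),\qquad \hat b_j(x)=\sum_a\ell_a(x)V_aI(V_a<y_{j+1}).$$
A cell can fail to be full only if it is $\X$ itself. In that case put $\hat q_j=\hat b_j=0$.

\emph{Step 3: synthetic responses.} For $i\in R_J$, follow \eqref{rec} and set
$$Z_{J,i}=V_i,\qquad Z_{j,i}=\hat b_j(U_i)+\{1-\hat q_j(U_i)\}Z_{j+1,i},\qquad Z_i=Z_{0,i}.$$

\emph{Step 4: weights.} Let $\psi_k(x)=\prod_{l=1}^d\sin(\pi k_lx_l)$ for $k\in\{1,\dots,M'\}^d$, with $M'$ from Lemma \ref{basic}(ii). Let $\mathcal F$ consist of all functions $\tilde g(\theta^Tx)\,\partial_l\psi_k(x)$, where $\|\theta\|=1$ and $\tilde g$ is bounded by $A$ and $A$-Lipschitz on $[-\sqrt d,\sqrt d]$. Put $e(x)=\delta+\sum_{j<J}u_jh_j(x)^s$. Let $\hat w$ minimize, over $w\in[0,\infty)^{R_J}$, the strictly convex function
\begin{equation}\label{Psi}
\begin{split}
\Psi(w)={}&\sup_{f\in\mathcal F}\Big|\sum_iw_if(U_i)-\int_\X f\Big|^2+\Big(\sum_iw_ie(U_i)\Big)^2\\
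&+\sum_iw_i^2+\sum_{j<J}u_j\sum_{B\in\mathcal B_j}\Big(\sum_{i:\,U_i\in B}w_i\Big)^2 .
\end{split}
\end{equation}
Finally, let
$$\hat\beta_k=-\sum_{i\in R_J}\hat w_iZ_i\nabla\psi_k(U_i).$$
The estimator $\hat\theta_n$ is the longest of the vectors $\hat\beta_k$, scaled to unit length. If they all vanish, it is a fixed unit vector.

\begin{rem}
Neither the law of $T$ given $X$ nor the density of $X$ is estimated. The estimates $\hat q_j(x)$ and $\hat b_j(x)$ use a bounded number of units and are very noisy. Their noise is averaged out in Step 4.
\end{rem}

\section{Main Results}\label{main}

Fix $\gamma\ge0$, $s\ge0$, $A>1$ and a nondecreasing function $Q:(0,1]\to\mathbb R$. Let $\mathcal P$ be the class of laws of $(X,Y,T)$ that satisfy \eqref{model} and the following conditions, for all $x\in\X$ and $0<u\le1$.
\begin{itemize}
\item[(C1)] $X$ has a density $f_X\ge1/A$ on $\X$, and $T$ and $Y$ are independent given $X$.
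\item[(C2)] $g$ is bounded by $A$ and $A$-Lipschitz on $[-\sqrt d,\sqrt d]$, and $\sup_\X m-\inf_\X m\ge1/A$.
\item[(C3)] $\E(Y^2|x)\le A$, \ $\P(Y\ge Q(1)|x)\ge1/A$ \ and \ $\E\big((1+Y^2)I(Y<Q(u))\big|x\big)\le Au$.
\item[(C4)] $\P(T\le Q(u)|x)\ge u^\gamma/A$.
\item[(C5)] $\big\|\E\big(Y^kI(Y<Q(u))\big|X=\cdot\,\big)\big\|_s\le Au$ for $k=0,1$.
\end{itemize}
The function $Q$ sets the scale of the lower tail. By (C3), the part of the response law below $Q(u)$ has size $O(u)$. Condition (C4) says how often $T$ is small enough for that part to be entered, and it is the only restriction on the law of $T$ given $X$. For $s=0$, Condition (C5) follows from (C3). The last part of (C2) identifies the index.

\begin{theorem}\label{upper}
Let $\kappa$ be given by \eqref{kappa}. There is a constant $C=C(d,\gamma,s,A)$ such that, for all large $n$,
$$\sup_{\mathcal P}\big\{\E\dist(\hat\theta_n,\theta_0)^2\big\}^{1/2}\le Cn^{-1/\kappa},$$
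except when $\gamma=1$ and $s\ge d/2$. In that case the bound is $Cn^{-1/2}\log n$.
\end{theorem}

For $s=0$, the dependence between $T$ and $Y$ need not be explained by the covariates.

\begin{cor}\label{dependent}
Let $s=0$. Replace the conditional independence in (C1) by $\E(\epsilon|X,T)=0$, and require (C3) conditionally on $(X,T)$. Then the bound $Cn^{-1/(2+\gamma)}$ of Theorem \ref{upper} still holds.
\end{cor}

Write $\M_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\E\dist(\hat\theta,\theta_0)$, where the infimum is over all estimators based on $n$ truncated observations.

\begin{theorem}\label{lower}
Let $Q(u)=u$ and $A\ge9+\sqrt d$. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$,
$$\M_n(\mathcal P)\ge c\,n^{-1/\kappa-\varepsilon}.$$
One may take $\varepsilon=0$ if $s=0$ or if $\kappa=\max\{2,1+\gamma\}$. These bounds hold even if the link is known to be $g(v)=(9+v)/8$. Together with Theorem \ref{upper}, they give
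$$\M_n(\mathcal P)=n^{-1/\kappa+o(1)}.$$
\end{theorem}

\begin{rem}
Here is an informal reading of \eqref{kappa}. About $n\tau^\gamma$ units enter before $Q(\tau)$, so their sampling error is $(n\tau^\gamma)^{-1/2}$. They miss a tail of size $\tau$. It is filled in from neighbours that entered earlier, with bias $\tau(n\tau^\gamma)^{-s/d}$. Balancing the two errors gives the third term of \eqref{kappa}. The second term appears because a tail of size $n^{-1/(1+\gamma)}$ may contain no observation at all.
\end{rem}

The last theorem shows that a smooth truncation law does not remove the effect of the dimension, and it compares truncation with censoring. Let $\mathcal P_{\rm sm}$ be the part of $\mathcal P$ in which also
$$\|f_X\|_s\le A\quad\text{and}\quad\|\P(T\le Q(u)|X=\cdot\,)\|_s\le Au^\gamma,\qquad 0<u\le1 .$$
Let $\M_n^{\rm cens}$ be the minimax risk for $n$ i.i.d.\ copies of $(X,\max(Y,T),I(Y\ge T))$. After a change of sign, these are ordinary right-censored data.

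\begin{theorem}\label{compare}
Let $Q(u)=u$, $A\ge9+\sqrt d$ and $\gamma>0$. There is $c>0$ such that, for all large $n$,
\begin{itemize}
\item[(i)] $\M_n(\mathcal P_{\rm sm})\ge c\,n^{-(1+4\gamma s/d)/(2+\gamma)}$, provided that $d\ge8s$;
\item[(ii)] $\M_n^{\rm cens}(\mathcal P_{\rm sm})\ge c\,n^{-4s/d}$.
\end{itemize}
\end{theorem}

Fix $s$ and $\gamma>0$ and let $d$ grow. On both $\mathcal P$ and $\mathcal P_{\rm sm}$, the exponent for truncated data tends to $1/(2+\gamma)$, and the exponent for censored data tends to zero. Truncated data give a polynomially smaller risk as soon as $d>4s(2+\gamma)$. The comparison does not depend on whether $n$ counts observed or potential units, since $\alpha\ge A^{-2}$.

\section{Examples}\label{examples}

In each model we assume (C1), (C2) and a bounded conditional second moment, and we take $A$ large enough.

\medskip
\noindent{\bf Model 1: strict overlap.} Suppose that $Y\ge a$ and that $\P(T\le a|x)$ is bounded away from zero. This is the conditional form of the support assumption in \cite{KZD}. The conditions hold with $Q\equiv a$ and $\gamma=s=0$. The rate is $n^{-1/2}$, however $T$ depends on $X$.

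\medskip
\noindent{\bf Model 2: a common time origin.} Suppose that $Y,T\ge0$ and that $\P(Y\ge1|x)$ is bounded away from zero. On $[0,1]$, let the conditional density of $T$ be bounded away from zero, and let that of $Y$ be bounded and uniformly Lipschitz in $x$. Then $Q(u)=u$, $\gamma=s=1$ and $\kappa=3-2/d$. The exponent $1/\kappa$ is $1/2$ for $d=2$, $3/7$ for $d=3$ and $5/14$ for $d=10$. It always exceeds $1/3$.

\medskip
\noindent{\bf Model 3: normal variables.} Given $X=x$, let $Y\sim N(m(x),v(x))$ and $T\sim N(\lambda(x),v_T)$. Assume that $\|m\|_s$ and $\|v\|_s$ are finite, that $\inf v>0$, and that $\lambda$ is bounded and measurable. Take any $\gamma>\sup v/v_T$ and choose $v'$ with $\sup v<v'<\gamma v_T$. Normal tail bounds give (C3)--(C5) with $Q(u)=-\{2v'\log(1/u)\}^{1/2}$. Hence Theorem \ref{upper} applies.

\section{Concluding Remarks}\label{concl}

Theorems \ref{upper} and \ref{lower} determine the minimax exponent of the index on $\mathcal P$ for $Q(u)=u$ and for all $d$, $s$ and $\gamma$. When $s>0$ and the third term of \eqref{kappa} is strictly the largest, they leave a factor $n^{o(1)}$ undetermined. They also leave a logarithm when $\gamma=1$ and $s\ge d/2$. For other scales $Q$ we have proved only the upper bound, and on $\mathcal P_{\rm sm}$ we have identified the limit of the exponent as $d\to\infty$.

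The estimator is tuned to the class. We have not studied adaptation, numerical implementation, limit distributions or the optimal rate for the link.

\appendix
\section{Appendix: Technical Proofs}

The letters $c$ and $C$ denote positive constants that depend only on $d,\gamma,s,A$ and, where they appear, on the integers $L$ and $K$. We assume that $n$ is large.

\subsection{Auxiliary lemmas}

Define $\beta_k=-\int_\X m\nabla\psi_k=\int_\X\psi_k\nabla m$. Each $\beta_k$ is a multiple of $\theta_0$.

\begin{lem}\label{basic}
(i) Let $s>0$. There is $M=M(d,s)$ such that, in a full cell of side $h$, the weights $\ell_a(x)$ exist, $\sum_a|\ell_a(x)|\le C$, and
$|\sum_a\ell_a(x)f(U_a)-f(x)|\le C\|f\|_sh^s$ for every $f$.

(ii) There are $M'$ and $c_0>0$, depending on $d$ and $A$, such that (C2) implies $\max_{k\in\{1,\dots,M'\}^d}\|\beta_k\|\ge c_0$.
\end{lem}

\begin{proof}
(i) Rescale the cell to the unit cube. Polynomials of degree less than $s$ satisfy $\|\nabla p\|_0\le C\|p\|_0$. For large $M$ it follows that $\|p\|_0\le2\max_a|p(U_a)|$. By the Hahn--Banach theorem there are reproducing weights of $\ell_1$-norm at most $2$. Those of least Euclidean norm therefore have $\ell_1$-norm at most $2M^{d/2}$. The last claim follows from Taylor's formula at $x$.

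(ii) Otherwise the Arzel\`a--Ascoli theorem gives a Lipschitz function $m$, with oscillation at least $1/A$, such that $\int\psi_k\nabla m=0$ for all $k\in\mathbb N^d$. The sine system is complete in $L_2(\X)$. Hence $\nabla m=0$ almost everywhere, a contradiction.
\end{proof}

The covariate of a unit at risk at $y_j$ has the sub-density
\begin{equation}\label{pj}
p_j(x)=\alpha^{-1}f_X(x)\,\P(T\le y_j\le Y|x)\ge A^{-3}u_j^\gamma .
\end{equation}
Put $r_j=n_ju_j^\gamma$. Let $\bar\delta=\delta$ if $\eta>0$, and $\bar\delta=\delta\log n$ if $\eta=0$. Note that $\eta=0$ exactly when $\gamma=1$ and $s\ge d/2$.

\begin{lem}\label{sizes}
For $a>0$, $j<J$ and $x\in\X$ we have $\E h_j(x)^a\le C_ar_j^{-a/d}$. Moreover,
\begin{equation}\label{sums}
\frac1{r_J}+\sum_{j\le J}\frac{u_j}{r_j}+\Big(\sum_{j\le J}u_jr_j^{-\sigma}\Big)^2\le C\bar\delta^2 .
\end{equation}
\end{lem}

\begin{proof}
If $h_j(x)=2^{-k}$, then one of $(2M)^d$ fixed cubes of side $2^{-k}/(2M)$ contains no point of $R_j$. By \eqref{pj}, this has probability at most $C\exp(-cr_j2^{-kd})$. Multiplying by $2^{-ka}$ and summing over $k$ proves the first claim.

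Since $2^J\le2\sqrt n$, we have $n_j\ge n\omega_j/2$. Suppose that $\eta>0$. Then $\omega_j\ge c\max\{(u_j/\tau)^\eta,(u_0/u_j)^\eta\}$. In particular,
$$r_j\ge c\,\delta^{-2}(u_j/\tau)^{\gamma+\eta}.$$
This bounds $1/r_J$. Since $(\gamma+\eta)\sigma\le3/4$, it also gives $\sum_ju_jr_j^{-\sigma}\le C\tau\delta^{2\sigma}=C\delta$. For the middle sum in \eqref{sums} there are three cases.
\begin{itemize}
\item If $\gamma<1$, then $\gamma+\eta<1$, and the sum is at most $C\delta^2\tau\le C\delta^2$.
\item If $\gamma=1$, the sum is at most $C\delta^2\tau(\tau/\delta)^\eta\le C\delta^2$, because $2\sigma\eta\le1-2\sigma$.
\item If $\gamma>1$, then $u_j/r_j\le Cn^{-1}u_0^{1-\gamma}(u_j/u_0)^{1-\gamma+\eta}$, where $1-\gamma+\eta<0$. The sum is at most $C\delta^{\kappa+1-\gamma}\le C\delta^2$.
\end{itemize}
If $\eta=0$, then $\tau=1$, $\sigma=1/2$ and $r_j\ge cnu_j/\log n$, and \eqref{sums} follows directly.
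\end{proof}

Let $\D$ be the $\sigma$-field generated by the sets $R_j$ and the covariates of their members. Given $\D$, the responses of these members are independent. For $i\in R_j$, the response $V_i$ then has the law of $Y$ given $X=U_i$ and $Y\ge y_j$. Write $i\sim_ji'$ if $U_i$ and $U_{i'}$ lie in the same cell of $\mathcal B_j$.

\begin{lem}\label{synth}
For $i,i'\in R_J$,
$$|\E_\D Z_i-m(U_i)|\le Ce(U_i),\qquad
|\Cov_\D(Z_i,Z_{i'})|\le C\Big\{I(i=i')+\sum_{j<J}u_jI(i\sim_ji')\Big\}.$$
\end{lem}

\begin{proof}
Conditions (C3) and (C5) give $|\mu_j|\le C$, $|\mu_0-m|\le C\delta$ and $\|q_j\|_s+\|b_j\|_s\le Cu_j$. Let $\bar q_j=\E_\D\hat q_j$ and $\bar b_j=\E_\D\hat b_j$. By Lemma \ref{basic}(i) and (C3), we have at every $x$
$$|\bar q_j-q_j|+|\bar b_j-b_j|\le Cu_jh_j^s,\qquad |\bar q_j|+|\bar b_j|+\E_\D(\hat q_j^2+\hat b_j^2)\le Cu_j .$$
These bounds also hold if the cell is not full, since then $h_j=1$. Evaluating all functions at $U_i$, write
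$$Z_{j,i}=\bar b_j+(1-\bar q_j)Z_{j+1,i}+\Xi_{j,i},\qquad \Xi_{j,i}=(\hat b_j-\bar b_j)-(\hat q_j-\bar q_j)Z_{j+1,i}.$$
Condition on $\D$ and on the folds $j+1,\dots,J$. Then $\Xi_{j,i}$ has mean zero and second moment at most $Cu_j(1+Z_{j+1,i}^2)$. Different cells use different units, so $\Xi_{j,i}$ and $\Xi_{j,i'}$ are conditionally independent unless $i\sim_ji'$.

It follows that $1+\E_\D Z_{j,i}^2\le(1+Cu_j)(1+\E_\D Z_{j+1,i}^2)$. As $\sum_ju_j\le2$, these second moments are uniformly bounded. Using \eqref{rec}, we now get
\begin{align*}
|\E_\D Z_{j,i}-\mu_j(U_i)|&\le(1+Cu_j)|\E_\D Z_{j+1,i}-\mu_{j+1}(U_i)|+Cu_jh_j(U_i)^s,\\
|\Cov_\D(Z_{j,i},Z_{j,i'})|&\le(1+Cu_j)|\Cov_\D(Z_{j+1,i},Z_{j+1,i'})|+Cu_jI(i\sim_ji').
\end{align*}
At $j=J$ the first left side is zero, and the second is at most $CI(i=i')$. Iterating down to $j=0$ proves the lemma.
\end{proof}

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{dependent}}

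\begin{proof}[Proof of Theorem \ref{upper}]
The weights $\hat w_i$ are nonnegative and $\D$-measurable, and $m\,\partial_l\psi_k\in\mathcal F$. By Lemma \ref{synth}, the first line of \eqref{Psi} bounds the squared conditional bias of $\hat\beta_k$, and the second line bounds its conditional variance, up to constants. Hence
$$\E_\D\|\hat\beta_k-\beta_k\|^2\le C\Psi(\hat w)\le C\Psi(w^*),\qquad\text{where } w_i^*=\frac1{n_Jp_J(U_i)}.$$
We bound the expectations of the four terms of $\Psi(w^*)$. For a fixed bounded $f$, the sum $\sum_iw_i^*f(U_i)$ is an average of $n_J$ i.i.d.\ variables. It has mean $\int f$ and, by \eqref{pj}, variance at most $Cr_J^{-1}\int f^2$.

For the first term we use the following case of van der Vaart and Wellner \cite[Theorem 2.14.1]{VW}. Suppose that a pointwise measurable class has envelope $F$, and that its $L_2$-entropy at radius $t\|F\|_2$ is at most $C/t$ under every finitely supported law. Then the expected squared supremum of its centred empirical means, based on $\nu$ observations, is at most $C\,\E F^2/\nu$. Now $\mathcal F$ has entropy at most $C/t$ in the supremum norm, because this holds for bounded Lipschitz functions of one variable and $\theta$ is finite dimensional. So the result applies to the functions $f(U)I(W\le y_J\le V)/p_J(U)$, $f\in\mathcal F$, with envelope $F=CI(W\le y_J\le V)/p_J(U)$. Since $\E F^2\le C\tau^{-\gamma}$, the first term has mean at most $C/r_J$.

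The third term has mean $n_J^{-1}\int1/p_J\le C/r_J$.

The partitions $\mathcal B_j$, $j<J$, are independent of fold $J$. Condition on them, and then use Minkowski's inequality, the bound $h_j^s\le h_j^{\sigma d}$ and Lemma \ref{sizes}. This gives
$$\E\Big(\sum_iw_i^*e(U_i)\Big)^2\le C\,\E\int e^2\le C\Big(\delta+\sum_{j<J}u_jr_j^{-\sigma}\Big)^2 .$$
Since $\sum_{B\in\mathcal B_j}|B|^2=\int h_j^d$, we get in the same way
$$\E\sum_{B\in\mathcal B_j}\Big(\sum_{U_i\in B}w_i^*\Big)^2\le\E\int h_j^d+\frac C{r_J}\le\frac C{r_j}+\frac C{r_J}.$$

By \eqref{sums}, the error $S=\max_k\|\hat\beta_k-\beta_k\|$ satisfies $\E S^2\le C\bar\delta^2$. If $S\le c_0/4$, the selected $k$ has $\|\beta_k\|\ge c_0/2$, so $\dist(\hat\theta_n,\theta_0)\le4S/c_0$. Otherwise $\dist(\hat\theta_n,\theta_0)\le2\le8S/c_0$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dependent}]
Here $J=0$, $u_0=\delta$ and $Z_i=V_i$. The conditional form of (C3) gives $\P(T\le y_0\le Y|x)\ge\P(T\le y_0|x)/A$. Hence \eqref{pj} holds and $\E_\D V_i^2\le A^2$. Since $\E(\epsilon|X,T)=0$,
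$$\big|\E\big(\epsilon I(T\le y_0\le Y)\big|x\big)\big|=\big|\E\big(\epsilon I(T\le y_0,\,Y<y_0)\big|x\big)\big|\le C\delta\,\P(T\le y_0|x).$$
So Lemma \ref{synth} remains true, and the preceding proof applies.
\end{proof}

\subsection{A family of alternatives}\label{family}

From now on $Q(u)=u$, $A\ge9+\sqrt d$ and $g(v)=(9+v)/8$. The density
$$f_0(y|x)=\tfrac12I(0\le y<1)+\tfrac{3-x_1}8I(1\le y<2)+\tfrac{1+x_1}8I(2\le y\le3)$$
has mean $g(x_1)$. For a small $\Delta\ge0$, let $\theta_\Delta=(\cos\Delta,\sin\Delta,0,\dots,0)^T$ and
$$D(x)=g(\theta_\Delta^Tx)/g(x_1)-1.$$
The function $D$ and each of its derivatives are $O(\Delta)$. For $0<t\le1$, the function
$$\phi_t(y)=t^{-1}(4-6y/t)I(0\le y<t)$$
has integral one and first moment zero. Let $\Phi(y,x)$ be a finite combination of functions $\phi_t(y)$ whose coefficients depend on $x$ and sum to one. Then
\begin{equation}\label{alt}
f(y|x)=\{1+D(x)\}f_0(y|x)-D(x)\Phi(y,x)
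\end{equation}
has integral one and mean exactly $g(\theta_\Delta^Tx)$.

Let $G_\gamma$ be the law on $[0,1]$ with distribution function $t^\gamma$, which is the point mass at zero if $\gamma=0$. Take a measurable function $\pi(x,t)$ with values in $[1/2,1]$. Let $(X,T)$ have the law proportional to
$$\pi(x,t)\{1+D(x)\}^{-1}\,dx\,G_\gamma(dt),$$
and let $Y$ have the density \eqref{alt} given $(X,T)$. This population belongs to $\mathcal P$, with index $\theta_\Delta$, provided that
\begin{equation}\label{member}
\|D\|_s\le1/8,\qquad \sup_y\|D\,\Phi(y,\cdot)\|_s\le1/8 .
\end{equation}
Indeed, for $0\le y<1$ we then have $f(y|x)\ge1/4$ and $\|f(y|\cdot)\|_s\le1$. Also $\P(Y\ge1|x)=(1+D(x))/2$, $f_X\ge1/3$ and $\P(T\le u|x)\ge u^\gamma/2$.

We compare $\Delta=0$ with $\Delta>0$, using the same prior on $(\pi,\Phi)$ in both cases. It is convenient to work in an \emph{auxiliary experiment} with $N=16n$ units, which are independent given $(\pi,\Phi)$. A unit draws $(X_i,T_i)$ from the product of the uniform law and $G_\gamma$. It is \emph{admitted} with probability $\pi(X_i,T_i)$. An admitted unit receives an outcome $O_i$ with sub-density
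$$\frac{f(y|X_i)}{2\{1+D(X_i)\}},\qquad T_i\le y\le3,$$
and with the remaining mass on a symbol $\partial$. A unit that is not admitted has $O_i=\partial$. All triples $(X_i,T_i,O_i)$ are observed.

\begin{lem}\label{reduce}
Suppose that \eqref{member} holds on the support of the prior. Suppose also that the two laws of the auxiliary data, averaged over the prior, are within total variation distance $1/2$. Then the minimax risk over any class containing these populations is at least $c\Delta$.
\end{lem}

\begin{proof}
Given $(\pi,\Phi)$, the triples with $O_i\ne\partial$ are i.i.d.\ with the law of $(X,Y,T)$ given $Y\ge T$. Each unit yields such a triple with probability at least $1/8$. By Chebyshev's inequality, there are at least $n$ of them except with probability $4/n$. Apply any estimator to the first $n$, and choose the nearer of the two candidate indices. The two error probabilities of this test sum to at least $1/2$. So, for some population, the estimator errs by at least half the distance between the indices with probability at least $1/4-4/n$. That distance is at least $\Delta/2$.
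\end{proof}

Let $\nu_i$ be the law of the outcome of an admitted unit, given $(X_i,T_i)$, when $\Delta=0$. It has density $1/4$ on $[T_i,1)$ and mass at least $1/2$ at $\partial$. When $\Phi=\phi_t$, write the likelihood ratio of the outcome with respect to $\nu_i$ as $1+v_{i,t}$. On $[T_i,3]$ we have $v_{i,t}=-2\phi_tD(X_i)/(1+D(X_i))$, and $v_{i,t}(\partial)$ is fixed by $\int v_{i,t}\,d\nu_i=0$. Let $\|\cdot\|_{\nu_i}$ be the norm of $L_2(\nu_i)$. Then
\begin{equation}\label{score}
v_{i,t}=0\ \text{ if }T_i\ge t,\qquad |v_{i,t}|\le C\Delta/t,\qquad \|v_{i,t}\|_{\nu_i}^2\le C\Delta^2/t .
\end{equation}
Thus $\phi_t$ with small $t$ is invisible to late entrants and conspicuous to early ones, whereas $\phi_1$ is faintly visible to all units. The next construction makes the few early entrants see $\phi_1$ on average, and makes most other units see nothing.

\subsection{The cascade}

\begin{prop}\label{cascade}
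Let $\gamma>0$ and fix integers $L,K\ge1$. Let $0=t_0<t_1<\dots<t_{L+1}=1$ and $1\ge h_1\ge\dots\ge h_L>0$, and put $N_l=Nt_{l+1}^\gamma$. There is $c_1=c_1(d,s,L,K)>0$ such that the conditions
\begin{equation}\label{three}
\Delta\le c_1\min_{1\le l\le L}t_lh_l^s,\qquad
\Delta^2\Big(N_0+\sum_{l=1}^LN_l^2h_l^d\Big)\le c_1,\qquad
\sum_{l=1}^LN_l(N_lh_l^d)^K\le c_1
\end{equation}
imply $\M_n(\mathcal P)\ge c\Delta$.
\end{prop}

\begin{proof}
\emph{Step 1: the prior.} Let $p$ be uniform on $[1-2^{-d-1}/L,1]$. Evaluation at zero is a linear functional on the polynomials of degree at most $K$. By the Riesz representation theorem, there is a polynomial $\Lambda$ with $\E[\{1-\Lambda(p)\}R(p)]=R(0)$ for every such polynomial $R$. Consequently, for nonnegative integers $a$ and $b$,
\begin{equation}\label{moments}
\E\Lambda(p)=0,\qquad \frac{\E[\Lambda(p)p^a(1-p)^b]}{\E[p^a(1-p)^b]}=1\quad\text{if }a\ge1\text{ and }a+b\le K .
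\end{equation}

Fix a smooth function $\rho\ge0$, supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\rho(\cdot-z)=1$. A \emph{node} of level $l\in\{1,\dots,L\}$ is a pair $(l,z)$ with $z\in\mathbb Z^d$. It is \emph{adjacent} to $x$ if $\|x/h_l-z\|_\infty<1$. A point has at most $2^d$ adjacent nodes on each level. Attach independent copies $p_{l,z}$ of $p$ to the nodes, and set
$$\xi_l(x)=\sum_z\Lambda(p_{l,z})\rho(x/h_l-z),\qquad \Pi_0=1,\quad\Pi_l=\xi_1\cdots\xi_l,\quad\Pi_{L+1}=0,$$
$$\Phi(y,x)=\sum_{l=1}^{L+1}\{\Pi_{l-1}(x)-\Pi_l(x)\}\phi_{t_l}(y).$$
The coefficients sum to one. For $1\le l\le L$, the derivatives of order $a$ of $\Pi_l$ are $O(h_l^{-a})$, so $\|\Pi_l\|_s\le Ch_l^{-s}$. Hence the first condition in \eqref{three} gives \eqref{member} if $c_1$ is small.

A unit belongs to \emph{group} $j\in\{0,\dots,L\}$ if $t_j\le T_i<t_{j+1}$. It tosses one coin, with success probability $p_{l,z}$, for each node $(l,z)$ adjacent to $X_i$ with $l>j$. It is admitted if all its coins succeed. This defines $\pi$, and $\pi\ge1-2^dL\cdot2^{-d-1}/L=1/2$.

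We reveal the coins as well, which can only increase the total variation distance. Let $\mathcal E$ be the $\sigma$-field generated by the pairs $(X_i,T_i)$ and the coins. These variables have the same law under both hypotheses. Given $\mathcal E$, the $p_{l,z}$ are independent. The density of each is proportional to $p^a(1-p)^b$ on its interval, where $a$ and $b$ count the successes and failures at its node. Call this product law $\mu$.

\emph{Step 2: the design.} Distances are measured in the maximum norm. Let $\Omega$ be the following event: for every $1\le l\le L$ and every unit $i$ of group at most $l$, at most $K$ units of group at most $l$, including $i$, lie within $2h_l$ of $X_i$. Call a unit of group $j\ge1$ \emph{isolated} if no other unit of group at most $j$ lies within $2h_j$ of it. Units of group $0$ are never called isolated. Let $N^*$ be the number of units that are not isolated.

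The expected number of units of group at most $l$ is $N_l$. Union bounds therefore give
\begin{equation}\label{design}
\P(\Omega^c)\le\sum_{l=1}^LN_l\{N_l(4h_l)^d\}^K,\qquad \E N^*\le N_0+\sum_{l=1}^LN_l^2(4h_l)^d .
\end{equation}
Let ${\rm KL}_{\mathcal E}$ be the Kullback--Leibler divergence of the alternative law of the outcomes from their null law, given $\mathcal E$. We shall prove that
\begin{equation}\label{KL}
{\rm KL}_{\mathcal E}\le C\Delta^2N^*\qquad\text{on }\Omega .
\end{equation}
By Pinsker's inequality, the total variation distance is then at most $\P(\Omega^c)+(C\Delta^2\E N^*)^{1/2}$. So \eqref{three}, \eqref{design} and Lemma \ref{reduce} will complete the proof.

\emph{Step 3: the chain rule.} Work conditionally on $\mathcal E$ and on $\Omega$. Order the admitted units by nondecreasing group. Under the null hypothesis, their outcomes are independent with laws $\nu_i$. Under the alternative, given all $p_{l,z}$, they are independent with densities $1+H_i$ relative to $\nu_i$. By \eqref{score}, for a unit of group $j$,
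\begin{equation}\label{H}
H_i=\sum_{l=j+1}^{L+1}\{\Pi_{l-1}(X_i)-\Pi_l(X_i)\}\,v_{i,t_l}.
\end{equation}
Let $S_i$ be the set of nodes adjacent to $X_i$ whose level is at least $j'=\max(j,1)$. Let $\mathcal G_i$ be generated by $\mathcal E$, the earlier outcomes, and the variables $p_{l,z}$ with $(l,z)\notin S_i$. Apply the chain rule, bound each divergence by the $\chi^2$ divergence, and use Jensen's inequality to enlarge the conditioning to $\mathcal G_i$. With expectations taken under the alternative, we get
\begin{equation}\label{chain}
{\rm KL}_{\mathcal E}\le\sum_i\E\Big[\big\|\E(H_i|\mathcal G_i)\big\|_{\nu_i}^2\,\Big|\,\mathcal E\Big].
\end{equation}
Given $\mathcal G_i$, the variables at the nodes of $S_i$ have a density with respect to $\mu$ that is proportional to
\begin{equation}\label{tilt}
\prod_{k\in\mathcal N_i}\{1+H_k(O_k)\}.
\end{equation}
Here $\mathcal N_i$ is the set of earlier admitted units adjacent to some node of $S_i$. Such units have group at most $j$ and lie within $2h_{j'}$ of $X_i$. Hence $|\mathcal N_i|\le K$, and $\mathcal N_i$ is empty if $i$ is isolated.

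\emph{Step 4: averaging under $\mu$.} Let a bar denote the $\mu$-average over the variables at the nodes of $S_i$. Consider a node of level $l>j$ adjacent to $X_i$. It has at least one success, because $i$ is admitted. It has at most $K$ tosses, because every unit that tosses there has group below $l$ and lies within $2h_l$ of $X_i$. By \eqref{moments}, $\bar\xi_l(X_i)=1$ for every $l>j$.

The levels are independent under $\mu$, so $\bar\Pi_l(X_i)=\bar\Pi_j(X_i)$ for $j\le l\le L$. All terms of \eqref{H} except the last one therefore average to zero, and
$$\bar H_i=\bar\Pi_j(X_i)\,v_{i,1},\qquad \|\bar H_i\|_{\nu_i}\le C\Delta .$$
Suppose that $i$ is isolated. Then no coin is tossed at its adjacent nodes of level $j$, and \eqref{moments} gives $\bar\xi_j(X_i)=0$. Hence $\bar H_i=0$. As $\mathcal N_i$ is empty, this unit contributes zero to \eqref{chain}.

\emph{Step 5: the effect of earlier outcomes.} For all values of the $p_{l,z}$,
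$$\|H_i\|_{\nu_i}\le C\Delta/\sqrt{t_1},\qquad |H_k(O_k)|\le\Gamma_k:=C\sum_{l=1}^{L+1}|v_{k,t_l}(O_k)| .$$
By \eqref{score} and \eqref{three}, $\Gamma_k\le C\Delta/t_1\le1/2$ if $c_1$ is small. In particular $1+H_k\le3/2$, and so $\E(\Gamma_k^2|\mathcal E)\le C\Delta^2/t_1$.

Since $|\mathcal N_i|\le K$, the normalized form of \eqref{tilt} differs from one by at most $C\sum_{k\in\mathcal N_i}\Gamma_k$. Therefore
$$\|\E(H_i|\mathcal G_i)-\bar H_i\|_{\nu_i}\le\frac{C\Delta}{\sqrt{t_1}}\sum_{k\in\mathcal N_i}\Gamma_k .$$
A unit that is not isolated thus contributes at most $C(\Delta^2+\Delta^4/t_1^2)\le C\Delta^2$ to \eqref{chain}. This proves \eqref{KL}.
\end{proof}

\subsection{Proofs of Theorems \ref{lower} and \ref{compare}}

\begin{proof}[Proof of Theorem \ref{lower}]
First take $\pi=1$ and $\Phi=\phi_t$ in Section \ref{family}. Condition \eqref{member} holds if $\Delta\le ct$. By \eqref{score}, the divergence between the two auxiliary laws is at most $CNt^{\gamma-1}\Delta^2$. Choose either $t=1$ and $\Delta=cn^{-1/2}$, or $t=n^{-1/(1+\gamma)}$ and $\Delta=ct$. Lemma \ref{reduce} then proves the theorem, with $\varepsilon=0$, when $\kappa=\max\{2,1+\gamma\}$.

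In the remaining case, $\gamma>0$ and $\sigma=s/d<\min\{1/2,1/(2\gamma)\}$. Let $\delta$ and $\tau$ be as in Section \ref{est}.

If $s=0$, take $L=K=1$, $t_1=\delta$ and $h_1^d=N^{-3}$. Then $N_0=16\delta^{-2}$, and \eqref{three} holds with $\Delta=c\delta$. This proves the bound with $\varepsilon=0$.

If $s>0$, fix $L$ and put
$$\lambda=\tau^{-1/L},\qquad t_l=\tau\lambda^{l-1}\quad(1\le l\le L+1),\qquad h_l^d=N_0/N_l^2\quad(1\le l\le L).$$
Here $N_0=16\delta^{-2}$ and $N_l=N_0\lambda^{\gamma l}$. Then $N_lh_l^d\le\lambda^{-\gamma}$, which is a fixed negative power of $n$. So the third condition in \eqref{three} holds for a large fixed $K$. Next, $N_l^2h_l^d=N_0$, so the second condition holds if $\Delta\le c\delta$. Finally, since $2\gamma\sigma\le1$,
$$t_lh_l^s=\tau N_0^{-\sigma}\lambda^{l(1-2\gamma\sigma)-1}\ge\frac{\delta}{4\lambda}.$$
Proposition \ref{cascade} therefore applies with $\Delta=c\delta/\lambda\ge c\delta^{1+1/L}$. It remains to take $L\ge1/\varepsilon$. All populations used have the link $g(v)=(9+v)/8$.
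\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
We use a perturbation on a single scale, in the manner of \cite{RR,RTLV}. Let $\tilde\rho=\rho/\{\sum_z\rho(\cdot-z)^2\}^{1/2}$. With independent symmetric signs $\zeta_z$, put
$$\zeta(x)=\sum_z\zeta_z\tilde\rho(x/h-z),\qquad h=c_2n^{-2/d}.$$
Then $\E\zeta(x)=0$, $\E\zeta(x)^2=1$ and $\|\zeta\|_s\le Ch^{-s}$. Choose $c_2$ so small that, with probability at least $3/4$, no two of $N$ uniform covariates lie within $2h$ of each other. On that event different units depend on different signs. They are then independent given the covariates, even after averaging over the prior.

Let $a=c_3h^s$ and $\xi=\zeta/a$. For small $c_3$, the norm $\|a\zeta\|_s$ is as small as we wish, and $\|\xi\|_s\le Ch^{-2s}$. At each $x$,
\begin{equation}\label{two}
\E\xi=0,\qquad \E[(1+a\zeta)\xi]=1,\qquad \E[(1+a\zeta)(1-\xi)]=0 .
\end{equation}

(i) In Section \ref{family}, take
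$$\pi(x,t)=\tfrac34\{1+a\zeta(x)I(t<t_1)\},\qquad \Phi=(1-\xi)\phi_{t_1}+\xi\phi_1,$$
with $t_1=n^{-(1-8s/d)/(2+\gamma)}\le1$ and $\Delta=ct_1h^{2s}$. Then \eqref{member} holds for small $c$. The populations lie in $\mathcal P_{\rm sm}$, because
$$f_X\propto\frac{1+a\zeta t_1^\gamma}{1+D},\qquad \P(T\le u|X=\cdot\,)=\frac{u^\gamma+a\zeta\min(u,t_1)^\gamma}{1+a\zeta t_1^\gamma}.$$
By \eqref{two}, the sub-density of $O_i$ on $[T_i,3]$, given $(X_i,T_i)$ and averaged over the signs, is
$$\frac38\Big\{f_0-I(T_i<t_1)\frac{D}{1+D}\phi_1\Big\}.$$
On the event above, the divergence between the two hypotheses given the covariates is thus at most $CNt_1^\gamma\Delta^2\le Cc^2$. For small $c$, Lemma \ref{reduce} gives a lower bound of order $\Delta$. This is the order claimed.

(ii) Let $X$ be uniform and put $\pi(x)=\frac34\{1+a\zeta(x)\}$. Given $X=x$, draw $T$ from $G_\gamma$ with probability $\pi(x)$, and set $T=1$ otherwise. The function $\chi(y)=(12y-6)I(0\le y<1)$ has integral zero and first moment one. Given $(X,T)$, let $Y$ have the density
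$$f(y|x)=f_0(y|x)+g(x_1)D(x)\big[\{1-\xi(x)\}\chi(y)+\xi(x)\chi(y-1)\big].$$
Its mean is $g(\theta_\Delta^Tx)$. For $\Delta=ch^{2s}$ with $c$ small, and for $\Delta=0$, this population lies in $\mathcal P_{\rm sm}$.

Given $X=x$, the law of the censored observation has four parts:
\begin{itemize}
\item uncensored values $y<1$, with density $\pi(x)y^\gamma f(y|x)$;
\item uncensored values $y\ge1$, with density $f(y|x)$;
\item censored values $t<1$, with measure $\pi(x)\{\int_0^tf(y|x)dy\}G_\gamma(dt)$;
\item the censored value $1$, with mass $\{1-\pi(x)\}/2$.
\end{itemize}
By \eqref{two}, the average of each part over the signs is the same as for $\Delta=0$. So the two averaged laws of the sample agree on the event above, and their total variation distance is at most $1/4$. The testing argument of Lemma \ref{reduce} gives $\M_n^{\rm cens}(\mathcal P_{\rm sm})\ge c\Delta$, which is of order $n^{-4s/d}$.
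\end{proof}

\begin{thebibliography}{99}

\bibitem{AI} Abadie, A., Imbens, G.W., 2006. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} {\bf 74}, 235-267.

\bibitem{AS} Andrews, D.W.K., Schafgans, M.M.A., 1998. Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econom. Stud.} {\bf 65}, 497-517.

\bibitem{AL} Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem{HHI} H\"ardle, W., Hall, P., Ichimura, H., 1993. Optimal smoothing in single-index models. \emph{Ann. Statist.} {\bf 21}, 157-178.

\bibitem{HY} He, S., Yang, G.L., 2003. Estimation of regression parameters with left truncated data. \emph{J. Statist. Plann. Inference} {\bf 117}, 99-122.

\bibitem{HW} Hirshberg, D.A., Wager, S., 2021. Augmented minimax linear estimation. \emph{Ann. Statist.} {\bf 49}, 3206-3227.

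\bibitem{HM} Holzmann, H., Meister, A., 2024. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv preprint.

\bibitem{HJS} Hristache, M., Juditsky, A., Spokoiny, V., 2001. Direct estimation of the index coefficient in a single-index model. \emph{Ann. Statist.} {\bf 29}, 595-623.

\bibitem{Ich} Ichimura, H., 1993. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} {\bf 58}, 71-120.

\bibitem{KT} Khan, S., Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} {\bf 78}, 2021-2042.

\bibitem{KZD} Kong, L., Zhang, Y., Dai, H., 2018. Single index regression models with randomly left-truncated data. arXiv:1801.06319.

\bibitem{KSV} Koul, H., Susarla, V., Van Ryzin, J., 1981. Regression analysis with randomly right-censored data. \emph{Ann. Statist.} {\bf 9}, 1276-1288.

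\bibitem{LNS} Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} {\bf 113}, 221-253.

\bibitem{LPV} Lopez, O., Patilea, V., Van Keilegom, I., 2013. Single index regression models in the presence of censoring depending on the covariates. \emph{Bernoulli} {\bf 19}, 721-747.

\bibitem{LB} Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom. Soc.} {\bf 155}, 95-118.

\bibitem{MWC} Morenz, E.R., Wolock, C.J., Carone, M., 2024. Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.

\bibitem{RR} Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} {\bf 16}, 285-319.

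\bibitem{RTLV} Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. \emph{Electron. J. Statist.} {\bf 3}, 1305-1321.

\bibitem{Sto} Stoker, T.M., 1986. Consistent estimation of scaled coefficients. \emph{Econometrica} {\bf 54}, 1461-1481.

\bibitem{SW} Stute, W., Wang, J.L., 2008. The central limit theorem under random truncation. \emph{Bernoulli} {\bf 14}, 604-622.

\bibitem{VL} Vakulenko-Lagun, B., Qian, J., Chiou, S.H., Wang, N., Betensky, R.A., 2022. Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} {\bf 78}, 1390-1401.

\bibitem{VW} van der Vaart, A.W., Wellner, J.A., 1996. \emph{Weak Convergence and Empirical Processes.} Springer-Verlag: New York.

\bibitem{WYX} Wang, Y., Ying, A., Xu, R., 2024. Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika} {\bf 111}, 789-808.

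\bibitem{Woo} Woodroofe, M., 1985. Estimating a distribution function with truncated data. \emph{Ann. Statist.} {\bf 13}, 163-177.

\bibitem{Zub} Zubizarreta, J.R., 2015. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} {\bf 110}, 910-922.

\end{thebibliography}
\end{document}
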